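\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A Direct Proof That Unique Stationarity Extends Quadratic Invariance in Finite-Horizon Distributed LQG Control}
\author{Claude}
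\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon Linear Quadratic Gaussian (LQG) control over a subspace of causal linear output-feedback controllers, with positive definite input weights and measurement noise covariances. Furieri and Kamgarpour call such a problem Uniquely Stationary (US) if all its stationary points are global minimizers. They proved that strongly Quadratically Invariant (QI) problems are US, that some US problems are not QI, and that gradient descent with suitable stepsizes solves every US problem. We give a simpler, self-contained proof of these results, with no change of variables to the Youla domain. First, given two controllers, we exhibit a direction along which the derivative of the closed-loop input is exactly the difference of their two inputs. Strong QI makes this direction feasible, and optimality follows from convexity of the cost in the input. Second, we obtain convergence from the fact that feedback preserves the determinant of the second moment of the output. Finally, a scalar integrator, solved by hand, separates US from QI. A short supplement covers all QI subspaces.
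\end{abstract}

\section{Introduction}
\label{se:introduction}

In a networked system, each control input can usually depend on only part of the measurements. Such restrictions make optimal design difficult even when the dynamics are linear, the cost is quadratic and the noise is Gaussian \cite{Witsenhausen}. For linear controllers confined to a subspace, the best known tractable case is that of Quadratic Invariance (QI), where passing to the Youla parameter turns the design into a convex program \cite{RL,LL}.

Learning-based control has drawn attention to methods that update the feedback gains themselves \cite{Fazel,Hu}. The cost is not convex in these gains, so one must ask whether a descent method can stop at a suboptimal controller. Furieri and Kamgarpour \cite{FK} studied this question for finite-horizon distributed Linear Quadratic Gaussian (LQG) control, with positive definite input weights and measurement noise covariances. They call a problem Uniquely Stationary (US) if it has no suboptimal stationary point. Their main theorem states that the US class strictly contains the strongly QI class and is not contained in the QI class. They also show that projected gradient descent, with suitable stepsizes, approaches the optimal cost of every US problem, and hence of every problem with QI sparsity constraints.

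The proofs known to us all work in the Youla domain. The one in \cite{FK} combines the QI convexity theorem with seven lemmas, including a correspondence of stationary points adapted from \cite{Colombino}, and with an example obtained by computer algebra. Furieri, Zheng and Kamgarpour \cite{FZK} proved uniqueness of the stationary point and local gradient dominance for all QI subspaces in a closely related model. Zheng, Pai and Tang \cite[Section~4.4]{ECL} treat QI problems within a general theory of convex liftings. At its shortest, this route still has to show that the Youla map is a diffeomorphism of the constraint subspace, prove strong convexity of the transformed cost, and carry stationary points and sublevel sets back to the original variables.

Here we prove the above results of \cite{FK}, under the same assumptions, by working with the closed-loop signals. Our contributions are three. First, optimality of stationary points is reduced to the observation that two signals solve the same linear equation. No transformed cost, QI convexity theorem or correspondence of stationary points is needed. Second, we bound the sublevel sets by writing the controller as the regression coefficient of its input on its output. A classical limit-point argument then gives convergence, with no Lipschitz estimate. Third, we replace the computer-assisted example with a scalar one that is solved by inspection. The proofs use only elementary linear algebra and calculus.

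Several ideas are borrowed. Our optimality argument follows the pattern of team theory: Ho and Chu \cite{HoChu} showed that partially nested information does not depend on the policy, and Radner \cite{Radner} deduced optimality from stationarity in static convex teams. The inequality of Lemma~\ref{le:comparison} is an invexity inequality in the sense of Hanson \cite{Hanson}, and it plays the role that the cost-difference lemma plays for state feedback in \cite{Fazel}. The determinant identity in Lemma~\ref{le:compact} is a finite-horizon form of Bode's sensitivity integral \cite{Bode}. The argument of Lemma~\ref{le:descent} goes back to Curry \cite{Curry}. We claim a simpler proof, and no new optimality theorem.

\emph{Paper structure:} Section~\ref{se:preliminaries} sets up the problem and bounds its sublevel sets. Section~\ref{se:first-order} proves optimality and convergence under strong QI. Section~\ref{se:US} gives the example, the main theorem and the extension to all QI subspaces. Section~\ref{se:conclusions} concludes.

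\section{Background and Problem Statement}
\label{se:preliminaries}
After fixing notation, we recall the problem of \cite{FK}, derive one consequence of causality, and define quadratic invariance.

\subsection{Notation}
Matrices carry the inner product $\langle X,Y\rangle=\text{Trace}(X^\T Y)$ and the associated norm $\norm{\cdot}$. The orthogonal projection onto a subspace $\cK$ is $\Pi_\cK$. We write $\succ 0$ and $\succeq 0$ for positive definiteness and semidefiniteness, $\text{adj}$ for the adjugate, $\text{blkdg}$ for a block-diagonal matrix and $\odot$ for the entrywise product. For a binary matrix $\bS$, the \emph{sparsity subspace} $\text{Sparse}(\bS)$ consists of the matrices that vanish wherever $\bS$ does.

\subsection{Problem Setup}
\label{se:setup}
The assumptions of this subsection hold throughout the paper. The system is
\begin{equation}
\label{eq:system}
x_{t+1}=A_tx_t+B_tu_t+w_t\,,\qquad y_t=C_tx_t+v_t\,,\qquad t=0,\ldots,N-1\,,
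\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$ and $y_t\in\mathbb{R}^p$. The vectors $x_0\sim\mathcal{N}(\mu_0,\Sigma_0)$, $w_t\sim\mathcal{N}(0,\Sigma^w_t)$ and $v_t\sim\mathcal{N}(0,\Sigma^v_t)$ are independent, with $\Sigma_0,\Sigma_t^w\succeq0$ and $\Sigma_t^v\succ0$.

Let $\mathbf{x}$ stack $x_0,\ldots,x_N$, let $\mathbf{w}$ stack $x_0,w_0,\ldots,w_{N-1}$, and let $\bu,\by,\mathbf{v}$ stack the $u_t,y_t,v_t$. Solving (\ref{eq:system}) gives $\mathbf{x}=\mathbf{P}_{11}\mathbf{w}+\mathbf{P}_{12}\bu$ and $\by=\mathbf{Cx}+\mathbf{v}$ for fixed matrices $\mathbf{P}_{11},\mathbf{P}_{12},\mathbf{C}$. Thus
\begin{equation*}
\by=\bxi+\bG\bu\,,\qquad\text{where}\qquad \bxi:=\mathbf{CP}_{11}\mathbf{w}+\mathbf{v}\,,\qquad \bG:=\mathbf{CP}_{12}\,.
\end{equation*}
An input affects only later outputs, so $\bG$ is strictly block lower triangular.

A controller $\bu=\bK\by$ is \emph{causal} if $\bK\in\mathbb{R}^{mN\times pN}$ is block lower triangular. In that case $\bG\bK$ and $\bK\bG$ are strictly lower triangular, and
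\begin{equation}
\label{eq:det}
\det(I-\bG\bK)=\det(I-\bK\bG)=1\,.
\end{equation}
The closed-loop signals are therefore
\begin{equation}
\label{eq:loop}
\by_\bK=(I-\bG\bK)^{-1}\bxi\,,\qquad \bu_\bK=\bK\by_\bK\,.
\end{equation}

Given weights $\mathbf{M}=\text{blkdg}(M_0,\ldots,M_N)\succeq0$ and $\mathbf{R}=\text{blkdg}(R_0,\ldots,R_{N-1})\succ0$, the cost of a causal controller is
\begin{equation*}
J(\bK):=\E\,c(\bu_\bK)\,,\qquad c(\bu):=(\mathbf{P}_{11}\mathbf{w}+\mathbf{P}_{12}\bu)^\T\mathbf{M}(\mathbf{P}_{11}\mathbf{w}+\mathbf{P}_{12}\bu)+\bu^\T\mathbf{R}\bu\,.
\end{equation*}
For every realization of $\mathbf{w}$, the function $c$ is strictly convex. For a subspace $\cK$ of causal matrices, the problem of interest is
\begin{equation*}
\textbf{Problem }\mathcal{P}_K:\qquad \min_{\bK\in\cK}J(\bK)\,,
\end{equation*}
and $J^\star$ denotes its optimal value.

\begin{remark}
\label{re:polynomial}
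By (\ref{eq:det}) and Cramer's rule, $c(\bu_\bK)$ is a polynomial in $(\bK,\mathbf{w},\mathbf{v})$. Hence $J$ is a polynomial on the space of causal matrices, and its gradient $\nabla J$ on that space may be computed under the expectation.
\end{remark}

\subsection{Recovering a controller from its signals}
A bound on the cost is a bound on the signals. The next lemma turns it into a bound on the controller.

\begin{lemma}
\label{le:compact}
Let $\boldsymbol{\Xi}=\E[\bxi\bxi^\T]$. Then $\det\boldsymbol{\Xi}>0$, and every causal $\bK$ satisfies
\begin{equation}
\label{eq:regression}
\bK=\frac{1}{\det\boldsymbol{\Xi}}\;\E[\bu_\bK\by_\bK^\T]\;\operatorname{adj}\big(\E[\by_\bK\by_\bK^\T]\big)\,.
\end{equation}
Moreover, $\{\bK\in\cK\mid J(\bK)\leq\gamma\}$ is compact for every $\gamma\in\mathbb{R}$.
\end{lemma}
\begin{proof}
Since $\mathbf{v}$ is centered and independent of $\mathbf{w}$, we have $\boldsymbol{\Xi}\succeq\E[\mathbf{vv}^\T]\succ0$. By (\ref{eq:det}) and (\ref{eq:loop}), the matrix $\bY=\E[\by_\bK\by_\bK^\T]$ has the same determinant as $\boldsymbol{\Xi}$. Solving $\E[\bu_\bK\by_\bK^\T]=\bK\bY$ for $\bK$ gives (\ref{eq:regression}).

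On a sublevel set, $\bu_\bK$ has bounded second moments because $\mathbf{R}\succ0$, and then so does $\by_\bK=\bxi+\bG\bu_\bK$. By (\ref{eq:regression}) the set is bounded. It is closed because $J$ is continuous.
\end{proof}

\subsection{Quadratic invariance}
\begin{definition}
The subspace $\cK$ is \emph{QI} if $\bK\bG\bK\in\cK$ for all $\bK\in\cK$. It is \emph{strongly QI} if $\bK\bG\bL\in\cK$ for all $\bK,\bL\in\cK$. The same terms are applied to $\mathcal{P}_K$.
\end{definition}

Strong QI implies QI. For sparsity constraints the converse is a known fact \cite{RL}, whose short proof we include in the Appendix.

\begin{lemma}
\label{le:sparse}
A QI sparsity subspace is strongly QI.
\end{lemma}

\section{First-order Optimality Given Strong QI}
\label{se:first-order}

\begin{definition}
For $\bK\in\cK$, let $g(\bK):=\Pi_\cK(\nabla J(\bK))$. We call $\bK$ \emph{stationary} if $g(\bK)=0$, that is, if $\langle\nabla J(\bK),\bD\rangle=0$ for all $\bD\in\cK$.
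\end{definition}

If $J$ were convex, we would compare $\bK$ with a competitor $\bL$ by differentiating along $\bL-\bK$. The following lemma, which is the core of the proof, shows how to correct this direction. The controller $\bL$ acts like $\bK$ with the extra input $(\bL-\bK)\by_\bL$. We choose the direction that produces this same extra input from $\by_\bK$.

\begin{lemma}
\label{le:comparison}
Let $\bK$ and $\bL$ be causal, and define the causal matrix
\begin{equation}
\label{eq:D}
\bD:=(\bL-\bK)(I-\bG\bL)^{-1}(I-\bG\bK)\,.
\end{equation}
Then
\begin{equation}
\label{eq:comparison}
J(\bL)\geq J(\bK)+\langle\nabla J(\bK),\bD\rangle\,,
\end{equation}
with equality only if $\bL=\bK$.
\end{lemma}
\begin{proof}
By (\ref{eq:loop}), $\bD\by_\bK=(\bL-\bK)\by_\bL$. Let $\dot{\bu}$ be the derivative of $\bu_{\bK+\epsilon\bD}$ at $\epsilon=0$. Differentiating the loop equation $\bu_\bK=\bK(\bxi+\bG\bu_\bK)$ along $\bD$, and subtracting it from the loop equation for $\bL$, we get respectively
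\begin{align*}
\dot{\bu}&=\bD\by_\bK+\bK\bG\dot{\bu}\,,\\
\bu_\bL-\bu_\bK&=(\bL-\bK)\by_\bL+\bK\bG(\bu_\bL-\bu_\bK)\,.
\end{align*}
These are the same linear equation, and $I-\bK\bG$ is invertible. Hence $\dot{\bu}=\bu_\bL-\bu_\bK$, and convexity of $c$ gives
\begin{equation*}
c(\bu_\bL)\geq c(\bu_\bK)+\nabla c(\bu_\bK)^\T\dot{\bu}=c(\bu_\bK)+\frac{d}{d\epsilon}\,c(\bu_{\bK+\epsilon\bD})\Big|_{\epsilon=0}\,.
\end{equation*}
Taking expectations yields (\ref{eq:comparison}). Since $c$ is strictly convex, equality forces $\bu_\bL=\bu_\bK$, and thus $\by_\bL=\by_\bK$, almost surely. Then $\bL=\bK$ by (\ref{eq:regression}).
\end{proof}

Lemma~\ref{le:comparison} does not involve the constraint. The only task left to strong QI is to place $\bD$ in $\cK$.

\begin{theorem}[cf.\ {\cite[Theorem~2 and Corollary~1]{FK}}]
\label{th:stationary}
Let $\cK$ be strongly QI, for instance a QI sparsity subspace. Then any stationary $\bK\in\cK$ is the unique minimizer of $J$ over $\cK$.
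\end{theorem}
\begin{proof}
Take $\bL\in\cK$ with $\bL\neq\bK$. By strong QI, the linear map $\bX\mapsto\bX(I-\bG\bL)$ sends $\cK$ into $\cK$. It is injective by (\ref{eq:det}), and hence onto. So $\bL-\bK=\bX(I-\bG\bL)$ for some $\bX\in\cK$, and (\ref{eq:D}) reads $\bD=\bX-\bX\bG\bK\in\cK$. Stationarity gives $\langle\nabla J(\bK),\bD\rangle=0$, and Lemma~\ref{le:comparison} gives $J(\bL)>J(\bK)$.
\end{proof}

\begin{remark}
The earlier proofs ultimately exploit the same convexity of $c$. In their terms, $\bD$ is the initial velocity of the path from $\bK$ to $\bL$ that is straight in Youla coordinates. The saving is that this one vector suffices, and that it can be checked directly on the loop equation.
\end{remark}

\subsection{Convergence of gradient descent}
Starting from any $\bK_0\in\cK$, consider the iteration
\begin{equation}
\label{eq:iteration}
\bK_{t+1}=\bK_t-\eta_t\,g(\bK_t)\,.
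\end{equation}
It stays in $\cK$ because $g$ takes values in $\cK$. For $\cK=\text{Sparse}(\bS)$ we have $g(\bK)=\nabla J(\bK)\odot\bS$. The results of \cite{FK} assert that suitable stepsizes exist. We use \emph{exact line search}: $\eta_t$ minimizes $J(\bK_t-\eta\, g(\bK_t))$ over $\eta\geq0$. A minimizer exists by Lemma~\ref{le:compact} if $g(\bK_t)\neq0$, and otherwise any $\eta_t$ will do.

\begin{lemma}
\label{le:descent}
For any subspace $\cK$ of causal matrices, the iterates (\ref{eq:iteration}) with exact line search are bounded. Each of their limit points $\overline{\bK}$ is stationary and satisfies $J(\overline{\bK})=\lim_{t\to\infty}J(\bK_t)$.
\end{lemma}
\begin{proof}
The sequence $J(\bK_t)$ is nonincreasing. So the iterates are bounded by Lemma~\ref{le:compact}, and $J(\bK_t)$ decreases to $J(\overline{\bK})$. For every $\eta\geq0$ and every $t$,
\begin{equation*}
J(\overline{\bK})\leq J(\bK_{t+1})\leq J(\bK_t-\eta\,g(\bK_t))\,.
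\end{equation*}
Passing to the limit along a subsequence gives $J(\overline{\bK})\leq J(\overline{\bK}-\eta\,g(\overline{\bK}))$ for all $\eta\geq0$. The derivative of the right side at $\eta=0$, which is $-\lVert g(\overline{\bK})\rVert^2$, is therefore nonnegative. Hence $g(\overline{\bK})=0$.
\end{proof}

\begin{theorem}[cf.\ {\cite[Theorem~3]{FK}}]
\label{th:GD}
Let $\cK$ be strongly QI, for instance a QI sparsity subspace. For every $\bK_0\in\cK$, the iterates (\ref{eq:iteration}) with exact line search converge to the unique minimizer of $J$ over $\cK$, and $J(\bK_t)\to J^\star$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:descent} and Theorem~\ref{th:stationary}, the iterates are bounded and the minimizer is their only limit point.
\end{proof}

\begin{remark}
The stepsizes $\eta_t>0$ used in \cite{FK} satisfy the Wolfe conditions
\begin{equation*}
J(\bK_{t+1})\leq J(\bK_t)-c_1\eta_t\norm{g(\bK_t)}^2\,,\qquad \langle g(\bK_{t+1}),g(\bK_t)\rangle\leq c_2\norm{g(\bK_t)}^2\,,
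\end{equation*}
with fixed $0<c_1<c_2<1$. Lemma~\ref{le:descent}, and everything we deduce from it, also holds for such steps. Indeed, $J(\bK_t)$ is again nonincreasing. Suppose that $\bK_t\to\overline{\bK}$ along a subsequence, with $g(\overline{\bK})\neq0$. The first condition forces $\eta_t\to0$, and so $\bK_{t+1}\to\overline{\bK}$, along that subsequence. The second then gives $1\leq c_2$, a contradiction.
\end{remark}

\section{Unique Stationarity: Proof of the Main Theorem}
\label{se:US}
We now drop the invariance assumption and compare the US and QI classes.

\subsection{Unique stationarity extends strong QI}
\begin{definition}[\cite{FK}]
Problem $\mathcal{P}_K$ is \emph{Uniquely Stationary} (US) if every stationary $\bK\in\cK$ minimizes $J$ over $\cK$.
\end{definition}

\begin{proposition}[cf.\ {\cite[Proposition~1]{FK}}]
\label{pr:US}
If $\mathcal{P}_K$ is US, then for every $\bK_0\in\cK$ the iterates (\ref{eq:iteration}) with exact line search satisfy $J(\bK_t)\to J^\star$.
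\end{proposition}
\begin{proof}
By Lemma~\ref{le:descent}, $J(\bK_t)$ tends to the cost of a stationary point, and this cost is $J^\star$.
\end{proof}

\subsubsection{A scalar example beyond QI}
\label{se:example}
Take $N=2$ and the scalar integrator $x_{t+1}=x_t+u_t$, $y_t=x_t+v_t$, where $x_0,v_0,v_1$ are independent standard Gaussians and there is no process noise. The cost is $\E[x_1^2+u_0^2+u_1^2]$. We require the controller to be memoryless, $u_0=ay_0$ and $u_1=by_1$, so that
\begin{equation*}
\cK=\text{Sparse}(I_2)\,,\qquad \bG=\begin{bmatrix}0&0\\1&0\end{bmatrix}\,.
\end{equation*}
This subspace is not QI, because $I_2\in\cK$ while $I_2\bG I_2=\bG\notin\cK$.

\emph{Verification of US:} We have $u_0=a(x_0+v_0)$, $x_1=(1+a)x_0+av_0$ and $u_1=b(x_1+v_1)$. Adding their variances,
\begin{equation*}
J(a,b)=\tfrac34+4\left(a+\tfrac14\right)^2+b^2\left(1+a^2+(1+a)^2\right)\,.
\end{equation*}
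The equation $\partial J/\partial b=0$ forces $b=0$, and then $\partial J/\partial a=0$ forces $a=-\tfrac14$. At this point $J$ attains its lower bound $\tfrac34$. The problem is therefore US.

Unlike the example of \cite{FK}, this one has a pure sparsity constraint and a non-convex cost: the Hessian at $(a,b)=(1,2)$ has determinant $24\cdot12-24^2<0$. The main theorem is now immediate.

\begin{theorem}[{\cite[Theorem~4]{FK}}]
\label{th:main}
Among the problems $\mathcal{P}_K$ of Section~\ref{se:setup},
\begin{enumerate}
\item the strongly QI problems form a proper subclass of the US problems;
\item there are US problems that are not QI.
\end{enumerate}
\end{theorem}
\begin{proof}
Strongly QI problems are US by Theorem~\ref{th:stationary}. The problem of Section~\ref{se:example} is US and is not QI, so it is not strongly QI either.
\end{proof}

\subsection{From strong QI to QI}
The proof of the results taken from \cite{FK} is complete. Since the later works \cite{FZK,ECL} allow arbitrary QI subspaces, we add that Lemma~\ref{le:comparison} covers these too. The following proposition is proved in the Appendix.

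\begin{proposition}
\label{pr:QI}
The direction (\ref{eq:D}) lies in $\cK$ for all $\bK,\bL\in\cK$ if and only if $\cK$ is QI.
\end{proposition}

Strong QI was used only to show that $\bD\in\cK$. Theorems~\ref{th:stationary} and~\ref{th:GD} therefore hold for every QI subspace, and the QI problems also form a proper subclass of the US problems.

\section{Conclusions}
\label{se:conclusions}
We have reproved the global optimality results of \cite{FK} for finite-horizon distributed LQG control directly from the loop equation. Causality enters through the identity (\ref{eq:det}), and quadratic invariance enters only to make one explicit direction feasible.

Inequality (\ref{eq:comparison}) holds whatever the constraint. At a stationary point of a non-QI problem, it bounds the advantage of any competitor by the pairing of the gradient with the component of $\bD$ orthogonal to $\cK$. It would be interesting to know whether this leads to useful tests for the US property beyond QI.

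\section*{Appendix}
\subsection*{Proof of Lemma~\ref{le:sparse}}
Let $E_{ij}$ be the matrix whose only nonzero entry is a $1$ in position $(i,j)$. By bilinearity, it suffices to show that $E_{ij}\bG E_{kl}=\bG_{j,k}E_{il}$ lies in $\cK$ whenever $E_{ij},E_{kl}\in\cK$. This is clear if $i=k$ or $j=l$. Otherwise, $\bG_{j,k}$ is the $(i,l)$ entry of $(E_{ij}+E_{kl})\bG(E_{ij}+E_{kl})$, a matrix that lies in $\cK$ by QI. Hence $\bG_{j,k}=0$ or $E_{il}\in\cK$. \qed

\subsection*{Proof of Proposition~\ref{pr:QI}}
For $\bL=0$ we have $\bD=\bK\bG\bK-\bK$, which shows that QI is necessary.

For sufficiency we borrow the Bergman operator of Jordan theory \cite{Loos}, and verify the properties we need. Let $\cK$ be QI. For $\bX,\bZ\in\cK$, polarization gives
\begin{equation*}
\bX\circ\bZ:=\bX\bG\bZ+\bZ\bG\bX=(\bX+\bZ)\bG(\bX+\bZ)-\bX\bG\bX-\bZ\bG\bZ\in\cK\,.
\end{equation*}
For $\bK\in\cK$, expanding both sides shows that
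\begin{equation*}
T_\bK(\bX):=(I-\bK\bG)\bX(I-\bG\bK)=\bX-\bK\circ\bX+\tfrac12\big(\bK\circ(\bK\circ\bX)-(\bK\bG\bK)\circ\bX\big)\,.
\end{equation*}
Thus $T_\bK$, which is an invertible linear map of $\mathbb{R}^{mN\times pN}$ by (\ref{eq:det}), sends $\cK$ into $\cK$, and hence onto $\cK$. For $\bL\in\cK$ it follows that
\begin{equation*}
\bL(I-\bG\bL)^{-1}=T_\bL^{-1}(\bL-\bL\bG\bL)\in\cK\,,
\end{equation*}
which recovers the classical inclusion of \cite{RL}. Substituting $\bL-\bK=(I-\bK\bG)\bL-\bK(I-\bG\bL)$ into (\ref{eq:D}) gives
\begin{equation*}
\bD=T_\bK\big(\bL(I-\bG\bL)^{-1}\big)-(\bK-\bK\bG\bK)\,,
\end{equation*}
and both terms lie in $\cK$. \qed

\end{document}
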